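# Order-optimal error bounds for stochastic K-adaptability in terms of the sample width

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-adaptability approach to a two-stage stochastic program with $\ell$ scenarios, only $k$ second-stage solutions may be prepared. Donnini, De Santis and Kurtz bounded the resulting error by $\frac{\ell-k+1}{\ell}L\,\mathrm{diam}(Y)$. They assume $L$-Lipschitz costs on the second-stage set $Y\subseteq\mathbb R^n$, and that at an optimal first-stage decision some second-stage solution is feasible in every scenario. Under the same assumptions, and for $n\ge 2$, we multiply this bound by $\min\{1,16(w_k/k)^{1/n}\}$. Here the *sample width* $w_k$ is the expected maximum number of pairwise non-nested feasible sets among $k$ random scenarios. For linear or smooth costs the exponent improves to $2/(n+1)$, and for bounded costs of rank $d$ it is $2/(d+1)$, in each case with a corresponding cost scale. All three bounds are tight in the worst case up to absolute constants. The feasible sets need not be convex. If they are monotone in a fixed number of independent parameters, the error decays polynomially in $k$, uniformly in $\ell$. Conversely, in fixed dimension, no bound based only on the probabilities, the inclusions between feasible sets and $L\,\mathrm{diam}(Y)$ can tend to zero uniformly unless $w_k/k$ does.

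**Key Words:** Two-stage stochastic programming, $K$-adaptability, Approximation guarantees, Partial orders.

## 1 Introduction

In a two-stage stochastic program some decisions are fixed before the uncertain data are observed, and the others are chosen afterwards. An optimal solution may use a different second-stage decision in each of the $\ell$ scenarios. This is impractical when every such decision must be approved or rehearsed. The $K$-adaptability approach therefore selects $K$ second-stage solutions in advance and uses the best feasible one once the scenario is known. To choose $K$, one needs to know what this restriction costs.

Let $\mathrm{opt}(k)$ be the optimal value for $K=k$. Donnini et al. (preprint, Theorem 1) proved

$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le \frac{\ell-k+1}{\ell}\,L\,\mathrm{diam}(Y) \tag{1}$$

for $L$-Lipschitz second-stage costs, provided that the second-stage feasible sets have a common point at an optimal first-stage decision. The uncertainty may affect both the objective and the constraints. They also gave an example in dimension $\ell$ that attains (1) up to a factor $2\sqrt2$.

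For fixed $k$ and $\ell\to\infty$, the right-hand side of (1) tends to $L\,\mathrm{diam}(Y)$, which a single solution already guarantees. To halve this value, (1) needs more than $\ell/2$ solutions. In this work we determine when the dependence on $\ell$ can be removed and what the worst-case rate then is. The answer involves the *sample width* $w_k\in[1,k]$, the expected maximum number of pairwise non-nested feasible sets among $k$ independently drawn scenarios.

**Contributions** All results below use the feasibility assumption of (1).

- We prove
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le \frac{\ell-k+1}{\ell}\,\Lambda\,\min\Big\{1,\;C\Big(\frac{w_k}{k}\Big)^{\gamma}\Big\}$$
with an absolute constant $C$ (Theorem 1). Under exactly the hypotheses of (1), with $n_y$ second-stage variables, $\Lambda=L\,\mathrm{diam}(Y)$ and $\gamma=1/\max\{n_y,2\}$. With the scales $\Lambda$ of Section 2.2, we obtain $\gamma=2/(n_y+1)$ for linear or smooth costs and $\gamma=2/(d+1)$ for bounded costs of rank $d$.
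- If the feasible sets are monotone in $m$ independent parameters, the error is $O(\Lambda m^\gamma k^{-\gamma/m})$ for every $\ell$ (Corollary 1). The variables may be integer, and the costs may be arbitrarily correlated with these parameters.
- The three bounds of Theorem 1 are tight up to absolute constants, simultaneously in $k<\ell$, the bound on the width, and the dimension. The exponent $\gamma/m$ is also optimal (Theorem 2).
- In fixed dimension, a family of scenario distributions with prescribed inclusions between the feasible sets admits a uniformly vanishing error bound for Lipschitz costs if and only if $w_k/k\to0$ uniformly (Theorem 3 and Corollary 2).
- In unrestricted dimension we find the exact worst-case constants, which closes the gap of $2\sqrt2$ (Proposition 2).

**Outline** Section 2 defines the problem and the sample width. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses limitations.

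### 1.1 Related Literature

$K$-adaptability originates in robust optimization (Bertsimas and Caramanis 2010, Hanasusanto et al. 2015). Bounds on the number of policies in that setting are given by Kurtz (2024). Stochastic versions without a first stage were studied by Buchheim and Pruente (2019) and Malaguti et al. (2022).

The closest work is that of Donnini et al. Besides (1), they show that $T$ solutions are optimal if the costs are certain and only $T$ different feasible sets occur. Rezaei et al. (2026) obtain the rate $O(k^{-\alpha/n_\xi})$ for $n_\xi$ uncertain parameters and general risk measures. They require convex, strictly feasible second-stage problems whose data are uniformly $\alpha$-Hölder in the parameters. That result does not cover integer recourse, and it neither implies nor follows from ours.

When all scenarios share one feasible set, classical results apply. The rate $k^{-1/n_y}$ for Lipschitz costs is the usual quantization rate (Graf and Luschgy 2000). For linear costs and $n_y\ge2$, polytope approximation gives $k^{-2/(n_y-1)}$ (Dudley 1974, Bronshtein and Ivanov 1975), which is faster than our rate in this special case. Under constraint uncertainty a nearby solution may be infeasible. We show that already for nested feasible sets the correct exponent becomes $2/(n_y+1)$.

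Our proofs borrow several ideas. Leave-one-out arguments are standard in learning theory and scenario optimization (Haussler et al. 1994, Calafiore and Campi 2005). For linear costs, the sequences in Section 3.1 are convexly separated in the sense of Artstein et al. (2004), who also use Milman's ellipsoids in that context. The width of random points in a cube was estimated by Brightwell (1992). Theorem 3 uses the container method of Kleitman and Winston (1982), applied to a random sample as in Blais and Seth (2023).

## 2 Preliminaries

### 2.1 Problem Definitions

Let $S=\{1,\dots,\ell\}$ be the set of scenarios, with probabilities $p_s$. We write $p(W)=\sum_{s\in W}p_s$. For a first-stage decision $x\in X$ with cost $f(x)$, scenario $s$ has feasible set $Y_s(x)\subseteq Y$ and cost function $g_s:Y\to\mathbb R$. The set $Y\subseteq\mathbb R^{n_y}$ has finite Euclidean diameter $D$. For $k\ge1$ let

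$$\mathrm{opt}(k)=\inf_{x\in X,\;y^1,\dots,y^k\in Y}\; f(x)+\sum_{s\in S}p_s\min\{g_s(y):y\in Y_s(x)\cap\{y^1,\dots,y^k\}\},$$

where each intersection must be non-empty. For $k\ge\ell$ this is the value of the extensive formulation

$$\min\Big\{f(x)+\sum_{s\in S}p_sg_s(y_s)\;:\;x\in X,\ y_s\in Y_s(x)\text{ for all }s\in S\Big\}. \tag{2}$$

We use the feasibility assumption of Donnini et al.

**Assumption 1.** *Problem (2) has an optimal solution $(x^*,y_1^*,\dots,y_\ell^*)$ such that the sets $Y_s:=Y_s(x^*)$ have a common point $y^0$.*

### 2.2 Sample Width and Cost Classes

Write $s\preceq t$ if $Y_s\subseteq Y_t$. Scenarios $s,t$ are *incomparable* if neither $s\preceq t$ nor $t\preceq s$. The *width* of a list of scenarios is the largest number of pairwise incomparable entries.

**Definition 1.** *The sample width $w_k$ is the expected width of a list of $k$ scenarios drawn independently according to $p$.*

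Clearly $1\le w_k\le k$, and $w_k$ is non-decreasing in $k$. If the feasible sets are nested, then $w_k=1$. If only $T$ different feasible sets occur, then $w_k\le T$.

We consider three classes of costs.

**(a) Lipschitz costs.** Each $g_s$ is $L$-Lipschitz on $Y$.

**(b) Smooth costs.** There are $\beta\ge0$ and vectors $q_s$ with $\|q_s\|\le G$ such that
$$g_s(y)\le g_s(y_s^*)+q_s^\top(y-y_s^*)+\tfrac\beta2\|y-y_s^*\|^2\qquad\text{for all }y\in Y.$$
This includes linear costs (with $\beta=0$) and convex or non-convex quadratic costs.

**(c) Costs of rank $d$.** We have $g_s(y)=b_s+q_s^\top\varphi(y)$ for an arbitrary map $\varphi:Y\to\mathbb R^d$, $d\ge1$, and $\Delta:=\max_s(\sup_Y g_s-\inf_Y g_s)$ is finite. Bounded costs that are affine in $n_\xi$ uncertain parameters have this form with $d=n_\xi+1$, however they depend on $y$. For $L$-Lipschitz costs, $\Delta\le LD$.

Each class has a scale $\Lambda$, an exponent $\gamma\le1$ and a constant $c$:

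| Class | $\Lambda$ | $\gamma$ | $c$ |
|---|---|---|---|
| (a) | $LD$ | $1/\max\{n_y,2\}$ | $4$ |
| (b) | $GD+\beta D^2$ | $2/(n_y+1)$ | $12$ |
| (c) | $\Delta$ | $2/(d+1)$ | $60c_0^4$ |

Here $c_0$ is the absolute constant in Milman's theorem below.

### 2.3 Known Results

*Dilworth's theorem* (Dilworth 1950). A finite partially ordered set of width $w$ can be partitioned into $w$ chains.

*Milman's theorem* (Milman 1986; see Pisier 1989, Chapter 7). There is an absolute constant $c_0\ge1$ with the following property. For every origin-symmetric convex body $B\subseteq\mathbb R^d$ there is an origin-symmetric ellipsoid $E$ such that $B$ is covered by at most $c_0^d$ translates of $E$, and the polar body $B^\circ$ is covered by at most $c_0^d$ translates of $E^\circ$. We need this only for class (c).

Finally, suppose that random variables $Z_1,\dots,Z_M$ satisfy $\mathbb E\,2^{Z_i}\le e^\mu$, as binomial variables with mean at most $\mu$ do. Jensen's inequality gives $2^{\mathbb E\max_i Z_i}\le Me^\mu$, and hence

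$$\mathbb E\max_i Z_i\le\log_2M+\tfrac32\mu. \tag{3}$$

## 3 Approximation Guarantees

**Theorem 1.** *Let Assumption 1 hold and let the costs belong to class (a), (b) or (c), with the corresponding $\Lambda,\gamma,c$. Then, for $1\le k\le\ell$,*

$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le\frac{\ell-k+1}{\ell}\,\Lambda\,\min\Big\{1,\;4c\Big(\frac{w_k}{k}\Big)^\gamma\Big\}.$$

The proof keeps $x^*$ and prepares $y^0$ together with the solutions $y_t^*$ for $t$ in a set $A\subseteq S$. Define the loss of scenario $s$ and the expected loss by

$$r(s,A)=\max\Big\{0,\ \min\big\{g_s(y)-g_s(y_s^*):y\in Y_s\cap(\{y^0\}\cup\{y_t^*:t\in A\})\big\}\Big\},$$

$$R(A)=\sum_{s\in S}p_s\,r(s,A).$$

In all three classes $0\le r(s,A)\le\Lambda$. The loss vanishes for $s\in A$ and does not increase when $A$ grows. Moreover,

$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le R(A)\qquad\text{whenever }|A|\le k-1. \tag{4}$$

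The theorem is therefore trivial if $\Lambda=0$, and we assume $\Lambda>0$. We first bound the total loss along a chain of nested feasible sets. We then apply this bound to the chains of a random sample.

### 3.1 Losses along a chain

The key geometric step assigns to each point of a sequence a double cone in one additional dimension, in such a way that the double cones are disjoint.

**Lemma 1.** *Let $z_1,\dots,z_N\in\mathbb R^n$ have pairwise distances at most $1$. Let $\|u_i\|\le1$ and $\delta_i\in[0,1]$ satisfy*
$$\delta_i\le u_i^\top(z_i-z_j)+\tfrac12\|z_i-z_j\|^2\qquad\text{for all }j<i.$$
*Then $\sum_i\delta_i^{(n+1)/2}\le12^{(n+1)/2}$.*

*Proof.* For $z,z'\in\mathbb R^n$ and $t_1-t_0>\|z'-z\|$ define
$$Q(z,t_0;z',t_1)=\{(v,t)\in\mathbb R^n\times\mathbb R:\ t_0+\|v-z\|\le t<t_1-\|v-z'\|\}.$$
This set has volume $\kappa_n\tau^{n+1}$, where $\tau=\sqrt{(t_1-t_0)^2-\|z'-z\|^2}$ and $\kappa_n>0$ is the volume of $Q(0,0;0,1)$. This is a standard fact of Lorentzian geometry. To verify it, translate and rotate so that $z=0$, $t_0=0$, $z'=\tau\sinh(\alpha)e_1$ and $t_1=\tau\cosh\alpha$. Consider the linear map that multiplies $t+v_1$ by $e^{-\alpha}$, multiplies $t-v_1$ by $e^{\alpha}$, and fixes $v_2,\dots,v_n$. It has determinant $1$, preserves the cone $\{\|v\|\le t\}$, and sends $(z',t_1)$ to $(0,\tau)$. It therefore maps the set onto $Q(0,0;0,\tau)$.

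Discard the indices with $\delta_i=0$. Put
$$a_i=z_i+u_i,\qquad\rho_i=\sqrt{\|u_i\|^2+2\delta_i}\le\sqrt3,\qquad Q_i=Q(z_i,0;a_i,\rho_i).$$
Then $Q_i$ has volume $\kappa_n(2\delta_i)^{(n+1)/2}$. For $j<i$ the hypothesis gives
$$\|a_i-z_j\|^2=\|u_i\|^2+2u_i^\top(z_i-z_j)+\|z_i-z_j\|^2\ge\rho_i^2.$$
A point $(v,t)\in Q_i\cap Q_j$ would give $\|a_i-z_j\|\le\|a_i-v\|+\|v-z_j\|<(\rho_i-t)+t=\rho_i$. So the sets $Q_i$ are disjoint.

Since $\|z_i-z_1\|\le1$ and $\|a_i-z_1\|\le2$, every $Q_i$ lies in $Q(z_1,-1;z_1,2+\sqrt3)$. Comparing volumes yields
$$\sum_i(2\delta_i)^{(n+1)/2}\le(3+\sqrt3)^{n+1}\le24^{(n+1)/2}.\qquad\square$$

**Lemma 2.** *Under the hypotheses of Theorem 1, every chain $s_1\preceq\dots\preceq s_N$, with repetitions allowed, satisfies*
$$\sum_{i=1}^N r(s_i,\{s_1,\dots,s_{i-1}\})\le c\,\Lambda N^{1-\gamma}.$$

*Proof.* Let $\delta_i\in[0,1]$ be the $i$-th summand divided by $\Lambda$, and discard the indices with $\delta_i=0$. For remaining indices $j<i$ we have $y^*_{s_j}\in Y_{s_j}\subseteq Y_{s_i}$, so

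$$\Lambda\delta_i\le g_{s_i}(y^*_{s_j})-g_{s_i}(y^*_{s_i}). \tag{5}$$

*Class (a).* Let $n=\max\{n_y,2\}$ and regard $z_i=y^*_{s_i}/D$ as points of $\mathbb R^n$. By (5), $\|z_i-z_j\|\ge\delta_i$ for $j<i$. For $t\in(0,1]$, the open balls of radius $t/2$ around the points with $\delta_i\ge t$ are therefore disjoint. Their union has diameter at most $2$, so by the isodiametric inequality its volume is at most that of the unit ball. Hence there are at most $(2/t)^n$ such points. The $h$-th largest $\delta_i$ is thus at most $2h^{-1/n}$, and
$$\sum_i\delta_i\le2\int_0^Nx^{-1/n}\,dx\le4N^{1-1/n}.$$

*Class (b).* Put $z_i=y^*_{s_i}/D$ and $u_i=-Dq_{s_i}/\Lambda$. Since $GD\le\Lambda$ and $\beta D^2\le\Lambda$, inequality (5) gives the hypotheses of Lemma 1. Hence $\sum_i\delta_i^{1/\gamma}\le12^{1/\gamma}$, and Hölder's inequality yields $\sum_i\delta_i\le12N^{1-\gamma}$.

*Class (c).* We may assume that the vectors $q_s$, $s\in S$, span $\mathbb R^d$. Otherwise we project $\varphi$ onto their span, which lowers $d$ and strengthens the claim. Then
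$$B=\{z:|q_s^\top z|\le\Delta\text{ for all }s\in S\}$$
is an origin-symmetric convex body. With $z_i=\varphi(y^*_{s_i})$ and $u_i=-q_{s_i}/\Delta$ we have
$$z_i-z_j\in B,\qquad u_i\in B^\circ,\qquad\delta_i\le u_i^\top(z_i-z_j)\quad(j<i).$$

Apply a linear map to the $z_i$ and its inverse transpose to the $u_i$, so that Milman's ellipsoid for $B$ becomes the Euclidean unit ball. The two coverings split the indices into at most $c_0^{2d}$ groups, within each of which $\|z_i-z_j\|\le2$ and $\|u_i-u_j\|\le2$.

Fix a group, let $u$ be one of its vectors $u_i$, and define the Euclidean norm $\|z\|_u=(\|z\|^2+(u^\top z)^2)^{1/2}$. For $i,j$ in the group and all $z\in\mathbb R^d$,
$$\|z_i-z_j\|_u\le\sqrt5,\qquad|u_i^\top z|\le2\|z\|+|u^\top z|\le\sqrt5\,\|z\|_u.$$
In coordinates that are orthonormal for $\|\cdot\|_u$, Lemma 1 applies to $z_i/\sqrt5$, $u_i/\sqrt5$ and $\delta_i/5$. The sum of $\delta_i^{1/\gamma}$ over the group is therefore at most $60^{1/\gamma}$. The sum over all groups is at most $c_0^{2d}60^{1/\gamma}\le(60c_0^4)^{1/\gamma}$, and Hölder's inequality completes the proof. $\square$

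### 3.2 Selecting the solutions

**Lemma 3.** *Under the hypotheses of Theorem 1, let $j\ge1$ and let $s_1,\dots,s_{j-1}$ be drawn independently according to $p$. Then*
$$\mathbb E\,R(\{s_1,\dots,s_{j-1}\})\le c\,\Lambda\,(w_j/j)^\gamma.$$

*Proof.* Draw one more scenario $s_j$. By symmetry,
$$\mathbb E\,R(\{s_1,\dots,s_{j-1}\})=\mathbb E\,r(s_j,\{s_1,\dots,s_{j-1}\})=\frac1j\,\mathbb E\sum_{i=1}^jr(s_i,\{s_h:h\ne i\}).$$
Let $w$ be the width of the sample. Apply Dilworth's theorem to the distinct sets $Y_{s_i}$, keeping equal sets together. This splits the sample into $w$ chains, of lengths $N_1,\dots,N_w$ with sum $j$.

The loss $r(s_i,\{s_h:h\ne i\})$ is at most the loss of $s_i$ with respect to its predecessors in its own chain. By Lemma 2 and concavity,
$$\sum_{i=1}^jr(s_i,\{s_h:h\ne i\})\le c\Lambda\sum_{a=1}^wN_a^{1-\gamma}\le c\Lambda\,w^\gamma j^{1-\gamma}.$$
The claim follows because $\mathbb E[w^\gamma]\le w_j^\gamma$. $\square$

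The next lemma is the sorting argument of Donnini et al., applied to weighted losses instead of probabilities.

**Lemma 4.** *If $|A|\le j<\ell$, there is a set $A'\supseteq A$ with $|A'|=j$ and $R(A')\le\frac{\ell-j}{\ell-|A|}R(A)$.*

*Proof.* Add to $A$ the $j-|A|$ scenarios $s\notin A$ with the largest values $p_sr(s,A)$. Then $R(A')$ is at most the sum of the $\ell-j$ smallest among $\ell-|A|$ numbers whose total is $R(A)$. $\square$

*Proof of Theorem 1.* Apply Lemma 4 to $A=\emptyset$ with target size $k-1$. By (4), the error is at most $\frac{\ell-k+1}{\ell}\Lambda$.

Now let $j=\lceil k/2\rceil$. Since $w_j/j\le2w_k/k$ and $\gamma\le1$, Lemma 3 gives a set $A$ with $|A|\le(k-1)/2$ and $R(A)\le2c\Lambda(w_k/k)^\gamma$. As $\ell-|A|\ge\ell/2$, Lemma 4 extends $A$ to a set $A'$ of size $k-1$ with
$$R(A')\le\frac{\ell-k+1}{\ell}\,4c\Lambda\Big(\frac{w_k}k\Big)^\gamma.$$
Inequality (4) completes the proof. $\square$

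**Remark 1.** The proof uses only the feasibility of $(x^*,y_1^*,\dots,y_\ell^*)$ to bound the losses. Thus any feasible solution of (2) with a common point $y^0$ can be reduced to $k$ solutions by sampling and sorting. The bound on the additional cost then holds in expectation. The procedure does not need to know the order $\preceq$.

**Remark 2.** The common point can be dispensed with. If $S$ has width $w$, there are at most $w$ inclusion-minimal sets $Y_s$. Choose one point from each and use these points in place of $y^0$. The same proof shows that the bound of Theorem 1 holds for $\mathrm{opt}(k+w-1)-\mathrm{opt}(\ell)$.

### 3.3 Monotone constraint uncertainty

We say that the feasible sets are *monotone in $m$ independent parameters* if there is a map $\zeta:S\to\mathbb R^m$, with coordinates that are independent under $p$, such that $\zeta(s)\le\zeta(t)$ implies $Y_s\subseteq Y_t$. This covers $m$ independent right-hand sides of arbitrary inequality constraints. After changing signs, it also covers independent coefficients of non-negative variables in linear inequalities.

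The following is a version in expectation of the estimate of Brightwell (1992). Appendix A gives a proof.

**Proposition 1.** *If the feasible sets are monotone in $m$ independent parameters, then $w_k\le4mk^{1-1/m}$.*

Inserting this into Theorem 1 gives a bound that does not depend on $\ell$.

**Corollary 1.** *Under the hypotheses of Theorem 1 and Proposition 1,*
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le4c\,\Lambda\,(4m)^\gamma k^{-\gamma/m}.$$

**Example 1.** Consider a linear or quadratic binary knapsack problem in the second stage. Suppose that the weights are fixed, the capacity is uncertain, and the profits are affine in $n_\xi$ risk factors. The joint distribution of the capacity and the factors is arbitrary. The feasible sets are nested, so $w_k=1$, and Assumption 1 holds whenever (2) has an optimal solution. Class (c) gives
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le C\,\Delta\,k^{-2/(n_\xi+2)}$$
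with an absolute constant $C$. The number of solutions needed for error $\varepsilon\Delta$ is thus bounded independently of the numbers of scenarios and items. In contrast, (1) certifies even the error $\varepsilon LD$ only for $k>(1-\varepsilon)\ell$.

## 4 Lower Bounds

The instances constructed in this section have a finite set $Y$ and no first-stage decision.

### 4.1 Tightness of the rates

**Lemma 5.** *Fix a cost class and its dimension: $n_y\ge2$ for (a), $n_y\ge1$ for (b), or $d\ge1$ for (c). Let $\preceq$ be a partial order on $\ell$ equiprobable scenarios, and let $h:S\to\{1,\dots,N\}$ satisfy $h(t)<h(s)$ whenever $t\prec s$. Then there is an instance of this class with order $\preceq$ and $\Lambda>0$ that satisfies Assumption 1 and*
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\ge\frac{\ell-k}{\ell}\cdot\frac{\Lambda N^{-\gamma}}8\qquad(1\le k\le\ell).$$
*Its costs are convex in class (a) and linear in classes (b) and (c).*

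*Proof.* Let $n$ be the given dimension. We first construct points $z_0,\dots,z_N\in\mathbb R^n$ of diameter $D_0$ and $L$-Lipschitz functions $\psi_1,\dots,\psi_N$ with $LD_0<4$ and

$$\psi_i(z_j)-\psi_i(z_i)\ge\tfrac12N^{-\gamma}\qquad(0\le j<i\le N). \tag{6}$$

We use that the unit ball of $\mathbb R^n$ contains at least $\theta^{-n}$ points at mutual distances at least $\theta$. This follows by comparing volumes for a maximal such set.

For class (a), take $N+1$ such points with $\theta=(N+1)^{-1/n}\ge\frac12N^{-\gamma}$, and put $\psi_i(y)=\|y-z_i\|$. Here $LD_0\le2$.

For classes (b) and (c), let $\theta=N^{-1/(n+1)}$. Choose a set $V$ of at least $\theta^{-(n-1)}$ points in the unit ball of $\mathbb R^{n-1}$ at mutual distances at least $\theta$. For $n=1$ this is a single point. For $v\in V$ and $a=1,\dots,\lceil\theta^{-2}\rceil$ define
$$z(v,a)=\big(v,\tfrac12(a\theta^2-\|v\|^2)\big),\qquad\psi_{v,a}(y)=-(v,1)^\top y.$$
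There are at least $N$ pairs $(v,a)$. List $N$ of them in order of non-decreasing $a$, and let $z_0=z(0,0)=0$. Then (6) follows from $\theta^2=N^{-\gamma}$ and the identity
$$\psi_{v,a}(z(v',a'))-\psi_{v,a}(z(v,a))=\tfrac12\|v-v'\|^2+\tfrac12(a-a')\theta^2.$$
The gradients have norm at most $L=\sqrt2$. The last coordinates of the points lie in $[-\frac12,1]$, so $D_0\le\frac52$ and $LD_0<4$.

Now choose distinct points $y_s\ne z_0$ with $\|y_s-z_{h(s)}\|\le\varepsilon$, and set
$$Y=\{z_0\}\cup\{y_s:s\in S\},\qquad Y_s=\{z_0\}\cup\{y_t:t\preceq s\},\qquad g_s=\psi_{h(s)}.$$
These sets induce the order $\preceq$ and share the point $z_0$. In every class $\Lambda\le L(D_0+2\varepsilon)$, taking $G=L$ and $\beta=0$ in class (b).

By (6), each point of $Y_s\setminus\{y_s\}$ costs at least $\frac12N^{-\gamma}-2L\varepsilon$ more than $y_s$ in scenario $s$. Since $LD_0<4$, this is at least $\Lambda N^{-\gamma}/8$ for small $\varepsilon$. Any $k$ solutions omit $y_s$ for at least $\ell-k$ scenarios, which proves the bound. $\square$

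**Theorem 2.** *Fix a cost class and its dimension as in Lemma 5. There are instances of this class, satisfying Assumption 1 and with $\Lambda>0$, as follows.*

1. *For all integers $1\le w\le k<\ell$, there is one with $\ell$ scenarios, $w_k\le w$ and*
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\ge\frac1{48}\,\frac{\ell-k+1}{\ell}\,\Lambda\Big(\frac wk\Big)^\gamma.$$
2. *For all $m,k\ge1$, there is one whose feasible sets are monotone in $m$ independent parameters and*
$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\ge\frac1{48}\,\Lambda\,m^{-\gamma}k^{-\gamma/m}.$$

*Proof.* For the first part, let $\ell'=\min\{\ell,2k\}$. Arrange $\ell'$ scenarios in $w$ disjoint chains of length at most $N=\lceil\ell'/w\rceil\le3k/w$. Apply Lemma 5 with $h(s)$ the position of $s$ in its chain. If $\ell>\ell'$, split one scenario into identical copies, which changes neither the optimal values nor $w_k$. The bound follows from $3^{-\gamma}\ge\frac13$ and
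$$\frac{\ell'-k}{\ell'}\ge\frac12\cdot\frac{\ell-k+1}{\ell}.$$

For the second part, let $M=\lceil(2k)^{1/m}\rceil\le3k^{1/m}$. Apply Lemma 5 to $S=\{1,\dots,M\}^m$ with the coordinatewise order, with $h$ the sum of the coordinates and $N=mM$. The coordinates are independent, and $\ell\ge2k$. $\square$

### 4.2 Necessity of a small sample width

Theorem 2 concerns particular orders and distributions. The next result shows that a large sample width is an obstruction for every order and every distribution, even with one variable and a certain linear cost.

**Theorem 3.** *Let $\preceq$ be a reflexive and transitive relation on $S$, let $p$ be a probability vector, let $k\ge1$, and put $\eta=w_k/k$. There is an instance with this order and these probabilities that satisfies Assumption 1, has $Y\subseteq[0,1]$ and $g_s(y)=-y$, and for which*
$$\mathrm{opt}(j)-\mathrm{opt}(\ell)\ge\frac\eta{10}\qquad\text{for all integers }1\le j\le\frac{\eta^3k}{256}.$$

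*Proof.* Let $\lambda=\eta^2k/32$. We claim that some $W\subseteq S$ satisfies

$$p(W)\ge\eta/4\qquad\text{and}\qquad p(\{s\in W:t\preceq s\})\le1/\lambda\quad\text{for all }t\in W. \tag{7}$$

Suppose not. For each $W$ with $p(W)\ge\eta/4$, fix an element $t(W)\in W$ that violates the second condition. Given $I\subseteq S$, start from $W=S$ and $F=\emptyset$. While $p(W)\ge\eta/4$, let $t=t(W)$ and do the following:

- if $t\notin I$, delete $t$ from $W$;
- if $t\in I$, add $t$ to $F$ and delete from $W$ all $s$ with $t\preceq s$.

Call the final sets $F(I)$ and $W(I)$. Then $F(I)\subseteq I$ and $p(W(I))<\eta/4$. Each addition to $F$ deletes probability more than $1/\lambda$, so $|F(I)|\le\lambda$. The run on $F(I)$ is identical to the run on $I$, so $W(F(I))=W(I)$. If the elements of $I$ are pairwise incomparable, one of them can leave $W$ only by entering $F$. In that case $I\subseteq F(I)\cup W(I)$.

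Draw $s_1,\dots,s_k$ independently. For $J\subseteq\{1,\dots,k\}$ with $|J|\le\lambda$, let $Z_J$ count the indices $i\notin J$ with $s_i\in W(\{s_h:h\in J\})$. By the previous paragraph, the width of the sample is at most $\lambda+\max_JZ_J$.

Conditionally on $(s_h)_{h\in J}$, the variable $Z_J$ is binomial with mean at most $k\eta/4$. Hence $\mathbb E\,2^{Z_J}\le e^{k\eta/4}$. With $\alpha=\lambda/k=\eta^2/32$, the number of sets $J$ is at most $\alpha^{-\lambda}(1+\alpha)^k\le(e/\alpha)^\lambda$. Using (3) and $\log_2x\le1.1\sqrt x$, we get
$$\eta\le\alpha\log_2\frac{2e}\alpha+\frac38\eta\le1.1\sqrt{2e\alpha}+\frac38\eta<\frac78\eta.$$
This contradiction proves the claim.

Take $W$ as in (7). Choose distinct numbers $y_t$, in $(0.9,1)$ for $t\in W$ and in $(0,0.1)$ otherwise. Let $Y_s=\{0\}\cup\{y_t:t\preceq s\}$ and $Y=\bigcup_sY_s$. These sets induce $\preceq$ and share the point $0$.

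A scenario $s\in W$ loses at least $0.8$ unless some $y_t$ with $t\in W$ and $t\preceq s$ has been prepared. By (7), $j$ solutions achieve this for scenarios of total probability at most $j/\lambda\le\eta/8$. The error is therefore at least $0.8\cdot\eta/8=\eta/10$. $\square$

**Corollary 2.** *Fix $n_y\ge1$ and a family $\mathcal F$ of pairs $(\preceq,p)$ on finite scenario sets of arbitrary sizes. Let $e_k$ be the supremum of $\mathrm{opt}(k)-\mathrm{opt}(\ell)$ over all instances in dimension $n_y$ that satisfy Assumption 1, have $L$-Lipschitz costs with $LD\le1$, and have $(\preceq,p)\in\mathcal F$. Then $e_k\to0$ if and only if $\sup_{\mathcal F}w_k/k\to0$.*

*Proof.* Sufficiency follows from Theorem 1, since the error is zero for $k\ge\ell$. Conversely, suppose that $\sup_{\mathcal F}w_k/k>\eta_0>0$ for infinitely many $k$. Embedding the instances of Theorem 3 in $\mathbb R^{n_y}$ gives $e_j\ge\eta_0/10$ for every $j$. $\square$

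### 4.3 Exact constants in unrestricted dimension

**Proposition 2.** *Let $1\le k<\ell$. Consider instances of any dimension that satisfy Assumption 1 and have $L$-Lipschitz costs with $LD>0$. The supremum of $(\mathrm{opt}(k)-\mathrm{opt}(\ell))/(LD)$ equals*

1. *$(\ell-k+1)/\ell$ over all these instances;*
2. *$(\ell-k)/\ell$ over those with $Y_1=\dots=Y_\ell$;*
3. *$(\ell-k)/\sqrt{2\ell(\ell-1)}$ over those with $Y_1=\dots=Y_\ell$, $g_s(y)=q_s^\top y$ and $L=\max_s\|q_s\|$.*

*Proof.* The upper bound in the first part is (1). For the lower bound, take $p_s=1/\ell$, $g_s(y)=-y$ and $Y_s=\{0,y_s\}$ with distinct $y_s\in[1-\varepsilon,1]$, and let $Y=\bigcup_sY_s$. Since $k<\ell$, feasibility forces $0$ to be prepared. So at least $\ell-k+1$ scenarios lose at least $1-\varepsilon$.

Now let all $Y_s$ coincide. For any $t$ we may take $y^0=y_t^*$ and extend $A=\{t\}$ to size $k$ by Lemma 4. This uses at most $k$ solutions, so
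$$\mathrm{opt}(k)-\mathrm{opt}(\ell)\le\frac{\ell-k}{\ell-1}R_t,\qquad R_t:=\sum_sp_s\big(g_s(y_t^*)-g_s(y_s^*)\big).$$
Here $R_t=R(\{t\})$ because all summands are non-negative by optimality. A most likely scenario $t$ has $R_t\le(1-1/\ell)LD$, which gives the second upper bound.

For linear costs put $\bar y=\sum_tp_ty_t^*$. By the Cauchy–Schwarz inequality and $\sum_sp_s^2\ge1/\ell$,
$$\sum_tp_tR_t=\sum_sp_sq_s^\top(\bar y-y_s^*)\le L\Big(\frac12\sum_{s,t}p_sp_t\|y_s^*-y_t^*\|^2\Big)^{1/2}\le LD\sqrt{\frac{\ell-1}{2\ell}}.$$
Choosing $t$ with the smallest $R_t$ gives the third upper bound.

Both bounds are attained by Example 1 of Donnini et al. after centering its cost vectors. Take $Y_s=Y=\{e_1,\dots,e_\ell\}$, $p_s=1/\ell$ and $q_s=\frac1\ell\mathbf 1-e_s$. The error is $(\ell-k)/\ell$ and $D=\sqrt2$. The costs are $1/\sqrt2$-Lipschitz on $Y$, which settles the second part. Also $\|q_s\|=\sqrt{(\ell-1)/\ell}$, which settles the third. $\square$

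## 5 Conclusions

Under the feasibility assumption of Donnini et al., we determined the worst-case error of stochastic $K$-adaptability up to absolute constants for three classes of costs. For $w\le k<\ell$ and sample width at most $w$, it has order $\frac{\ell-k+1}{\ell}\Lambda(w/k)^\gamma$. For Lipschitz costs in fixed dimension, the sample width also decides which orders and distributions admit a guarantee that vanishes uniformly in the number of scenarios.

The new factor is smaller than one only when $k/w_k$ is exponentially large in the dimension or in the rank of the costs. Theorem 2 shows that at most a constant factor can be gained before that point. The rank bound is therefore the most relevant one for large second-stage problems, although its constant is not explicit. It remains open to find good explicit constants in that case and to close the gap of order $m^{2\gamma}$ between Corollary 1 and Theorem 2.

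## References

S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis*, 14:1134–1141, 2004.

D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12):2751–2766, 2010.

E. Blais and C. Seth. Testing graph properties with the container method. *arXiv:2308.03289*, 2023.

G. Brightwell. Random $k$-dimensional orders: width and number of linear extensions. *Order*, 9:333–342, 1992.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277(3):953–963, 2019.

G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

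R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

F. Donnini, M. De Santis, and J. Kurtz. K-adaptability for two-stage stochastic optimization. Preprint.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63(4):877–891, 2015.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. *arXiv:2409.12630*, 2024.

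E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.

V. D. Milman. Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *Comptes Rendus de l'Académie des Sciences Paris, Série I*, 302:25–28, 1986.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Z. Rezaei, N. Wei, and E. Han. Scalable finite adaptability via polyhedral partition and learning. *arXiv:2606.06927*, 2026.

## A Proof of Proposition 1

For $m=1$ the sets are nested and $w_k=1$. Let $m\ge2$. Incomparable scenarios have coordinatewise incomparable vectors $\zeta$. By independence, the sampled vectors are distributed as the images of independent uniform points $U_1,\dots,U_k\in(0,1)^m$ under the coordinatewise quantile map. This map is monotone, so $w_k$ is at most the expected width of $U_1,\dots,U_k$ in the coordinatewise order.

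Let $N=\lfloor k^{1/m}\rfloor\ge k^{1/m}/2$, and divide the cube into congruent cells indexed by $\{1,\dots,N\}^m$. For a downward closed set $H$ of indices, let $\partial H=\{a\in H:a+\mathbf 1\notin H\}$. Each line in direction $\mathbf 1$ meets $\partial H$ at most once, so $|\partial H|\le mN^{m-1}$. The number of sample points in the cells of $\partial H$ is therefore binomial with mean at most $km/N$.

A downward closed subset of $\{1,\dots,N\}^2$ can be chosen in $\binom{2N}{N}\le4^N$ ways. Slicing along the last $m-2$ coordinates shows that there are at most $4^{N^{m-1}}$ sets $H$.

Given pairwise incomparable sample points, let $H$ be the downward closure of their cells. Each occupied cell $a$ lies in $\partial H$. Otherwise $a+\mathbf 1\le a'$ for another occupied cell $a'$, and the corresponding points would be comparable. Inequality (3) now gives
$$w_k\le2N^{m-1}+\frac32\cdot\frac{km}N\le(2+3m)k^{1-1/m}\le4mk^{1-1/m}.\qquad\square$$
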